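# How Small Can the Model Be in Multi-Step Generalized Policy Improvement?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step generalized policy improvement ($h$-GPI) plans for $h$ steps in one approximate model shared by all linear reward functions. Its running time is governed by the size of that model. We ask how small the model can be, and show that the answer depends on what it must preserve. Reproducing the lookahead *values* to accuracy $\epsilon$ on all tasks requires $\tilde\Theta(\epsilon^{-2h})$ transitions in the worst case, for fixed $h$ and polylogarithmically many features. The lower bound allows latent states, merged branches and arbitrary learned features, so no design improves on the exponent of sparse sampling. Reproducing the *decisions* requires only $\tilde\Theta(\epsilon^{-2})$ transitions, for every fixed $h$. This rate is attained by an ordinary probabilistic model whose values are wrong, and it retains the performance guarantee of $h$-GPI. At logarithmic horizons, the two requirements are separated superpolynomially.

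## 1 Introduction

Successor features (SFs) and generalized policy improvement (GPI) let an agent reuse a library of policies on any task whose reward is linear in known features (Barreto et al., 2017). Alegre et al. (2023) added a model to this scheme. Their method, $h$-GPI, unrolls the model for $h$ steps and consults the library at the states it reaches. The model predicts features rather than rewards, so one model serves every task.

They measure the cost of a decision by the number of states and transitions reachable in the model. They measure the model's quality by its $\ell_1$ distance from the true dynamics. In a stochastic environment these measures conflict, since a model that is close in $\ell_1$ may have to keep nearly all successor states. This suggests a question: *what is the smallest model with which $h$-GPI works on all tasks at once?*

For one task the question is trivial, because the right values can be written into the first reward. For all tasks, sparse sampling (Kearns et al., 2002) gives a tree of size about $\epsilon^{-2h}$. One might hope that a carefully designed latent model, in the spirit of value equivalence (Grimm et al., 2020), does much better.

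We prove that it does not, as long as it must get the values right. However, $h$-GPI uses its model only to compare actions. We show that every environment has a model of size about $d\epsilon^{-2}$, where $d$ is the number of features, that gets these comparisons right. Both exponents are optimal.

## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Successor features and $h$-GPI

Consider a finite Markov decision process (MDP) with $A\ge2$ actions, transition function $p$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The expected features $\phi(s,a)\in\mathbb R^d$ satisfy $\|\phi(s,a)\|_2\le1$. A task is a vector $w$ with $\|w\|_2\le1$, and its reward is $\phi\cdot w$.

The agent holds the SFs $\psi^{\pi_1},\dots,\psi^{\pi_n}$ of a library of policies. Define

$$q_0(s,a;w)=\max_i\psi^{\pi_i}(s,a)\cdot w,\qquad v_t(s;w)=\max_a q_t(s,a;w),$$

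$$q_t(s,a;w)=\phi(s,a)\cdot w+\gamma\sum_{s'}p(s'|s,a)\,v_{t-1}(s';w).\tag{1}$$

With the true model, $h$-GPI selects an action maximizing $q_h(s,\cdot\,;w)$. Each $q_t$ is bounded by $H$ and is $H$-Lipschitz in $w$. The Bellman equations of the library give $q_1\ge q_0$, and hence $q_{t+1}\ge q_t$.

### 2.2 Approximate models

**Definition 1.** *A local model has finite layers of states $\hat{\mathcal S}_0,\dots,\hat{\mathcal S}_h$, where $\hat{\mathcal S}_0$ is a single root. It uses the environment's actions. Each state $y$ before the last layer has arbitrary features $\hat\phi(y,a)\in\mathbb R^d$ and probability distributions $\hat p(\cdot|y,a)$ on the next layer. Each state in the last layer has arbitrary vectors $\hat\psi_i(y,a)$, $i\le n$. Recursion (1) then defines values $\hat q(a;w)$ at the root. The size of the model is its number of transitions of positive probability.*

Any model used by $h$-GPI at a state $s$ gives a local model, whose layer $t$ consists of the states reachable in $t$ steps. The definition also covers latent states, approximate SFs, and branches that merge.

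## 3 The size of models for multi-step GPI

We compare two requirements.

> **Definition 2.** *A local model is $\epsilon$-value-preserving at $s$ if $|\hat q(a;w)-q_h(s,a;w)|\le\epsilon$ for all actions and tasks. It is $\epsilon$-decision-preserving at $s$ if, for every task, the action $\hat a$ maximizing $\hat q(\cdot\,;w)$ satisfies $q_h(s,\hat a;w)\ge v_h(s;w)-\epsilon$. Ties are broken in a fixed order.*

The standard sparse sampling argument provides a baseline. All proofs are in Appendix A.

**Proposition 1.** *For $0<\epsilon\le H$, every state has an $\epsilon$-value-preserving model of size at most $2(AN)^h$, where $N=Cdh^2H^2\epsilon^{-2}\log(2hH/\epsilon)$.*

Our main result is that the exponent $2h$ cannot be improved.

**Theorem 1.** *Let $h\ge1$, $\gamma\in(0,1)$ and $0<\epsilon<1/4$. There is an MDP with two actions, a one-policy library and $d\le2^h+Ch\log^2(1/\epsilon)$ features in which every $\epsilon$-value-preserving model at the initial state satisfies*

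$$|\hat{\mathcal S}_h|\ \ge\ \left(\frac{(c\gamma)^h}{\epsilon\log^5(1/\epsilon)}\right)^{2h}.$$

> Theorem 1 assumes accuracy only at the root. That alone forces the model to branch about $\epsilon^{-2}$ ways at every step and to keep the branches apart.

The proof has three stages. First, a few tasks force any accurate model to imitate the environment's tree of actions. Next, tasks that offer a fair payment for stopping early show that the model's *conditional* expectations must be accurate, since a planner would profit from their errors. Finally, accurate conditional expectations require many successors.

Decisions are much cheaper to preserve.

**Theorem 2.** *For every MDP, library, state, $h\ge1$, $0<\epsilon\le H$ and $\beta\in(0,1]$, there is an $\epsilon$-decision-preserving model of size at most*

$$(A/\beta)^{Ch}\,\big(dH^2/\epsilon^2\big)^{1+\beta}.$$

*Its last layer carries the library's SFs at true states. Algorithm 1 produces such a model with probability at least $1/2$.*

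For fixed $h$, $A$ and $\gamma$, taking $\beta=1/\log(edH^2/\epsilon^2)$ gives size $\tilde O(d/\epsilon^2)$. The dependence on $\epsilon$ is optimal up to logarithms.

**Theorem 3.** *Let $h\ge1$, $\gamma\in(0,1)$ and $0<\epsilon<1/4$. There is an MDP with two actions, a one-policy library and $d\le C\log(1/\epsilon)$ in which every $\epsilon$-decision-preserving model at the initial state has size at least $c\gamma^2/\big(h\epsilon^2\log^7(1/\epsilon)\big)$.*

> For fixed $h$ and polylogarithmically many features, a budget of $R$ transitions buys worst-case value error $R^{-1/(2h)}$ and worst-case decision error $R^{-1/2}$, up to logarithms.

Preserving decisions suffices for the performance guarantee of $h$-GPI.

**Corollary 1.** *If $h$-GPI uses an $\epsilon$-decision-preserving model at every state, its policy $\pi$ satisfies $v^\pi_w\ge v_h(\cdot\,;w)-\epsilon H$ on every task.*

When the horizon grows with the accuracy, the separation becomes superpolynomial.

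**Corollary 2.** *Fix $\gamma$ and $A=2$. For a small enough $c_\gamma>0$, let $h=\lfloor c_\gamma\log(1/\epsilon)\rfloor$ and $d=\lfloor\epsilon^{-1/4}\rfloor$. For small $\epsilon$, every MDP has $\epsilon$-decision-preserving models of size $\epsilon^{-3}$, while some MDP requires $\epsilon^{-h}$ states for $\epsilon$-value preservation.*

### 3.1 Building decision-preserving models for zero-shot transfer

The construction first builds a multilevel Monte Carlo tree, in which a few accurate subtrees correct many crude ones. Corrections require negative weights, so this tree is not a model. The second phase removes the signs, using the fact that subtracting a term from one action has the same effect on comparisons as adding it to all the others.

---

**Algorithm 1:** A decision-preserving model

**Input:** state $s$, horizon $h$, level $L$, features $\phi$, library SFs, and a sampler for $p$. Let $N_i=(i+1)^24^i$ and $\Lambda=A(2L+1)$.

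1. Define a random tree $T(s',t,\ell)$ of height $t$ whose root is labelled $s'$. If $t=0$, it is a leaf. Otherwise, for each action $a$ and each $j=0,\dots,\ell$, draw $N_{\ell-j}$ states $s''\sim p(\cdot|s',a)$. For each draw, attach under $a$:
   - a copy of $T(s'',t-1,j)$ with weight $1/N_{\ell-j}$;
   - if $j\ge1$, a copy of $T(s'',t-1,j-1)$ with weight $-1/N_{\ell-j}$.

   Use fresh randomness throughout, and draw $T(s,h,L)$.
2. Create two model states $y^+,y^-$ for each node $y$, whose label we call $s_y$. At a leaf, give $y^+$ the SFs of $s_y$ and give $y^-$ the SFs of $s$.
3. From an internal $y^-$, every action has zero features and selects each child $z$ of $y$ with probability $|\lambda_z|/\Lambda$, where $\lambda_z$ is its weight. It moves to $z^-$ if $\lambda_z>0$, and to $z^+$ otherwise. The remaining probability goes to a fixed state of the next layer.
4. From $y^+$, action $a$ behaves in the same way, except that $z^+$ and $z^-$ are exchanged when the selected child is attached under $a$. Its features are $\Lambda^{-t}\phi(s_y,a)$, where $t$ is the height of $y$.

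**Return:** the model rooted at the plus copy of the root.

---

The algorithm never sees a task. Its output estimates $q_h(s,\cdot\,;w)$ up to the factor $\Lambda^{-h}$ and an offset that depends on $w$ but not on the action. Rescaling the model's vectors removes the factor. Theorem 1 shows that the offset cannot be removed at comparable size.

## 4 Discussion and related work

**Value-equivalent models.** Grimm et al. (2020) proposed keeping only the aspects of a model that affect values. Arumugam and Van Roy (2022) and Alver and Precup (2023) study how such models can be simplified. For a single task, it is known that preserving optimal actions permits coarser abstractions than preserving values (Li et al., 2006). Our results give the worst-case cost of each requirement when one model serves all tasks. Wang (2026) studies a different resource for many objectives, the number of samples per state-action pair.

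**Lookahead and scenario trees.** Upper bounds with exponent proportional to $h$ go back to Kearns et al. (2002) and Shapiro (2006). The lower bounds of this kind that we know, such as Reaiche (2016), concern trees built by independent sampling. Theorem 1 applies to every local model. For $h=1$, our two exponents coincide. That case is close to zonotope approximation (Bourgain et al., 1989; Reis and Rothvoss, 2026) and to subspace sketching, where Li et al. (2021) proved a lower bound analogous to Theorem 3.

**Multilevel estimation.** Step 1 of Algorithm 1 is a known estimator: multilevel Monte Carlo (Giles, 2008), applied recursively to Bellman equations as in Beck et al. (2023). Steps 2–4 adapt the standard decomposition of a ReLU network into a difference of convex networks (Zhang et al., 2018). Theorem 2 combines these tools into an ordinary model for all tasks.

**Convex networks.** As a function of $w$, a model's value is an input-convex network. Bakaev et al. (2025) prove depth lower bounds for such networks, and our use of a simplex of rewards is inspired by the indecomposability arguments in that literature. Hertrich and Loho (2024) obtain size lower bounds from extension complexity. Our argument instead exchanges parts of strategies inside the model.

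## 5 Conclusions

We determined the worst-case size of the models that $h$-GPI needs, up to logarithmic factors, for fixed horizons and polylogarithmically many features. The horizon enters the exponent of $1/\epsilon$ when values must be preserved, and does not when only decisions matter.

**Limitations and future work.** Theorem 1 uses the fact that the model has the environment's actions and is unrolled for $h$ steps, as in $h$-GPI. We do not know whether it holds for models with extra actions or extra depth. We also leave open the sharp exponents for constant $d$. Algorithm 1 builds a separate model for each root and needs a true sampler. Its constants are exponential in $h$, and we have not tested it empirically.

# Appendix

## A Proofs of theoretical results

### A.1 Sparse sampling

*Proof of Proposition 1.* Fix a state, an action and $t<h$. Apply Hoeffding's inequality to $v_t$ on an $\epsilon/(4hH)$-net of tasks, which has at most $(12hH/\epsilon)^d$ points. It follows that some empirical distribution on $N$ successors estimates the mean of $v_t(\cdot\,;w)$ within $\epsilon/h$ for all tasks. Use such a distribution at every node and action of a tree. The errors add over the $h$ layers. ∎

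### A.2 The lower bound for values

**The environment.** Let $k=\lceil2\log_2(1/\epsilon)\rceil$ and $K=1+k(k+1)/2\le k^2$. The *codeword* of $(z_0,z)\in\mathbb F_2\times\mathbb F_2^k$ is the vector in $\{\pm1\}^K$ with coordinate $(-1)^{z_0}$ at index $0$ and coordinate $(-1)^{z_0+z_iz_j}$ at index $ij$, for $1\le i\le j\le k$. Let $\xi=(\xi^1,\dots,\xi^h)$ consist of $h$ independent uniform codewords, called blocks. Note that $\mathbb E\xi=0$.

At the initial state $s$, action 0 leads to an absorbing sink. Action 1 starts a process in which, at times $t=1,\dots,h$, the agent sees $\xi^t$ and chooses $a_t\in\{0,1\}$. States record the history. We call $\alpha=(a_1,\dots,a_h)$ the *label*. Let $\star$ be the all-ones label, and let $\alpha_t$ be the label whose only zero is at position $t$.

The last action leads to the sink and has features

$$(e_\alpha,\ \mathbb 1\{\alpha=\star\}\,\xi)\big/\sqrt{1+hK}\ \in\ \mathbb R^{2^h}\times\mathbb R^{hK}.$$

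All other features vanish. The library is any single policy. Writing $w=(x,u)$, we have $q_h(s,1;w)=\gamma^hf(w)/\sqrt{1+hK}$, where

$$f(x,u)=\max_{\text{policies}}\ \mathbb E\big[x_\alpha+\mathbb 1\{\alpha=\star\}\,\xi\cdot u\big].$$

Fix an $\epsilon$-value-preserving model and put $\delta=C_0(8/\gamma)^hk\epsilon$, for a large absolute constant $C_0$. We may assume that $h^2k^4\delta$ is below a small absolute constant, since otherwise the claimed bound is at most 1. All $O(\cdot)$ constants below are absolute. We always take $\|u\|_1\le1$ and $|\theta|\le1$.

The first lemma puts an arbitrary model into a normal form.

**Lemma 1.** *There is a one-player game on the model's states with the following rules. The root has one action. At state $y$, action $a$ adds a fixed vector $g_{y,a}$ to a running total $G$. Chance then moves to the next layer, ends the play with one label, or ends it with no label. The payoff is $G\cdot u$, plus $x_\alpha$ if the play ends with label $\alpha$. The value $\bar F$ of the game satisfies*

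$$|\bar F(x,u)-f(x,u)|\le2^{-h}\delta\qquad\text{whenever }\|x\|_2\le9.\tag{2}$$

*Proof.* Keep only action 1 at the root. Absorb the discounts and the factor $\gamma^{-h}\sqrt{1+hK}$ into the model's vectors. Its recursion becomes

$$V_y=\max_aQ_{y,a},\qquad Q_{y,a}(x,u)=c_{y,a}\cdot x+c'_{y,a}\cdot u+\sum_{y'}\hat p(y'|y,a)V_{y'}(x,u),$$

with an empty sum in the last layer. After an arbitrarily small perturbation, $c_{y,0}\ne c_{y,1}$ throughout the last layer. By homogeneity, the root value $F$ satisfies $|F(w)-f(w)|\le\eta\|w\|_2$ for all $w$, where $\eta=2\gamma^{-h}\sqrt{1+hK}\,\epsilon$.

For a function $U$ of $(x,u)$, define

$$b_\alpha(U)=U(-e_\alpha,0),\qquad \mu(U)=U(\mathbf 1,0)+\sum_\alpha b_\alpha(U).$$

The functional $\mu$ is linear and monotone, and it vanishes on linear functions. Let $\mu_y=\mu(V_y)$. In the last layer, $\mu_y\ge\frac12\|c_{y,0}-c_{y,1}\|_1>0$. In earlier layers, $\mu_y\ge\mu(Q_{y,a})=\sum_{y'}\hat p(y'|y,a)\mu_{y'}>0$.

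Set $\bar V_y=(V_y+b(V_y)\cdot x)/\mu_y$. Since $b(Q_{y,a})=-c_{y,a}+\sum_{y'}\hat p(y'|y,a)\,b(V_{y'})$, substitution gives

$$\bar V_y=\max_a\left[\frac{c'_{y,a}}{\mu_y}\cdot u+\sum_\alpha\frac{b_\alpha(V_y)-b_\alpha(Q_{y,a})}{\mu_y}\,x_\alpha+\sum_{y'}\frac{\hat p(y'|y,a)\mu_{y'}}{\mu_y}\,\bar V_{y'}\right].$$

The coefficients of the $x_\alpha$ and the $\bar V_{y'}$ are nonnegative. Their sum is $\big(Q_{y,a}(\mathbf 1,0)+\sum_\alpha b_\alpha(V_y)\big)/\mu_y\le1$. Take them as the chance probabilities, assign the remainder to ending with no label, and put $g_{y,a}=c'_{y,a}/\mu_y$.

The value of this game is $\bar F=(F+b(F)\cdot x)/\mu(F)$. Because $f(-e_\alpha,0)=0$ and $f(\mathbf 1,0)=1$, we have $|b_\alpha(F)|\le\eta$ and $|\mu(F)-1|\le2^{h+1}\eta$. Also $|f|\le10$ on the stated range. Hence $|\bar F-f|=O(2^h\eta)$, which gives (2). ∎

**Coupling the strategies.** A strategy is a deterministic function of the history, and $J_w(\sigma)$ is its expected payoff. Draw in advance an independent chance outcome for every history and action. All strategies then live on one probability space. Each realization admits at most $2^h$ complete plays, since a play involves at most $h$ binary choices.

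Let $\sigma_\alpha$ be optimal for $(e_\alpha,0)$, and let $G_\alpha$ be its total vector. By (2), it ends with label $\alpha$ with probability at least $1-2^{-h}\delta$. So the event $\Gamma$ that every $\sigma_\alpha$ ends with its own label has probability at least $1-\delta$. On $\Gamma$, these $2^h$ plays are distinct and therefore exhaust all plays. Consequently:

$$\text{On }\Gamma,\text{ a strategy ends with label }\alpha\text{ only if its play is that of }\sigma_\alpha.\tag{3}$$

For $3\le r\le5$, we have $f(re_\alpha,u)=r$. Thus

$$J_{(re_\alpha,u)}(\sigma)\le r+\delta\ \text{ for all }\sigma,\qquad\text{and}\qquad \mathbb E\,G_\alpha\cdot u=O(\delta).\tag{4}$$

The second statement follows by applying the first to $\sigma_\alpha$ with $u$ and $-u$.

For distinct labels $\alpha,\alpha'$, the *split* is the first history at which $\sigma_\alpha$ and $\sigma_{\alpha'}$ choose different actions. Let $\mathcal H_{\alpha\alpha'}$ be the $\sigma$-field generated by their common play up to the split, or by the whole play if they never split. Define

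$$D_{\alpha\alpha'}=\mathbb E[G_\alpha-G_{\alpha'}\mid\mathcal H_{\alpha\alpha'}].$$

The next lemma shows that these vectors imitate their counterparts in the environment.

**Lemma 2.** *For $w=((4-\theta)e_\alpha+4e_{\alpha'},\,u)$,*

$$\mathbb E\,(D_{\alpha\alpha'}\cdot u-\theta)_+=f(w)-4+O(\delta).$$

*Proof.* For $E\in\mathcal H_{\alpha\alpha'}$, let $\sigma_E$ play as $\sigma_\alpha$ on $E$ and as $\sigma_{\alpha'}$ elsewhere. This is a valid strategy, since $E$ is known at the split. By (4) and $\Pr(\Gamma^c)\le\delta$,

$$J_w(\sigma_E)=4+\mathbb E\big[\mathbb 1_E\,(D_{\alpha\alpha'}\cdot u-\theta)\big]+O(\delta).$$

By (2), it suffices to show that some $\sigma_E$ is $O(\delta)$-optimal for $w$.

Let $\sigma$ be optimal for $w$. Let $B\in\mathcal H_{\alpha\alpha'}$ be the event that $\sigma$ follows the common play to the split and there takes the action of $\sigma_{\alpha'}$. Define two further strategies:

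- $\sigma'$ plays as $\sigma_\alpha$ on $B$, and as $\sigma$ elsewhere.
- $\sigma''$ plays as $\sigma$ on $B$, and as $\sigma_{\alpha'}$ elsewhere.

Both are valid, since each switches only at the split. In every realization, the plays of $\sigma',\sigma'',\sigma_{B^c}$ are those of $\sigma,\sigma_\alpha,\sigma_{\alpha'}$ in some order. Therefore

$$J_w(\sigma)-J_w(\sigma_{B^c})=\big[J_w(\sigma')-J_w(\sigma_\alpha)\big]+\big[J_w(\sigma'')-J_w(\sigma_{\alpha'})\big].$$

On $\Gamma$, the play of $\sigma'$ differs from that of $\sigma_{\alpha'}$. By (3), it does not end with label $\alpha'$. Removing the reward for $\alpha'$ therefore changes $J_w(\sigma')$ by $O(\delta)$. Now (4) gives $J_w(\sigma')\le4-\theta+O(\delta)=J_w(\sigma_\alpha)+O(\delta)$.

Likewise, $\sigma''$ does not end with label $\alpha$ on $\Gamma$, so the second bracket is at most $O(\delta)$. ∎

We can now recover an approximate copy of $\xi$ inside the model.

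**Lemma 3.** *There are a filtration $(\mathcal F_t)$, with $\mathcal F_0$ trivial, and $\mathcal F_t$-measurable vectors $\zeta^t\in\{\pm1\}^K$ such that:*

*(i) with probability $1-O(h^2k^2\delta)$, the vector $\zeta=(\zeta^1,\dots,\zeta^h)$ lies in a fixed set of size at most $2|\hat{\mathcal S}_h|$;*

*(ii) for each $t$, each $u\in\mathbb R^K$ with $\|u\|_1\le1$, and each $|\theta|\le1$,*

$$\mathbb E\,\Big|\mathbb E\big[(\zeta^t\cdot u-\theta)_+\mid\mathcal F_{t-1}\big]-\mathbb E(\xi^t\cdot u-\theta)_+\Big|=O(h\delta).$$

*Proof.* Let $\mathcal F_t$ be generated by the first $t$ chance outcomes along the play of $\sigma_\star$, or by all of them if there are fewer. Let $\tau_t$ be the layer where $\sigma_{\alpha_t}$ splits from $\sigma_\star$, with $\tau_t=h+1$ if it never does. Then $\mathcal H_{\star\alpha_t}=\mathcal F_{\tau_t}$. Write $D^t=D_{\star\alpha_t}$.

For the tasks of Lemma 2, the two rewarded labels always pay at least 2 in the environment, and the others pay at most 1. An optimal policy thus chooses between these two labels at their first difference. For the pair $(\star,\alpha_t)$, this gives $f-4=\mathbb E(\xi^{\le t}\cdot u-\theta)_+$, where $\xi^{\le t}$ is $\xi$ with the later blocks set to zero. For $(\alpha_r,\alpha_t)$, it gives $f-4=(-\theta)_+$.

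Apply Lemma 2 with the identities $|v|=v_++(-v)_+$ and $\big||v|-1\big|=1-|v|+2(v-1)_++2(-v-1)_+$. We obtain

$$\begin{aligned}\mathbb E\big||D^t_i|-1\big|&=O(\delta)&&\text{for }i\text{ in blocks }1,\dots,t,\\ \mathbb E|D^t_i|&=O(\delta)&&\text{for }i\text{ in later blocks},\\ \mathbb E|D_{\alpha_r\alpha_t}\cdot u|&=O(\delta)&&\text{for }r\ne t.\end{aligned}\tag{5}$$

The $\sigma$-field $\mathcal F_{\tau_r\wedge\tau_t}$ is contained in each of $\mathcal H_{\star\alpha_r}$, $\mathcal H_{\star\alpha_t}$ and $\mathcal H_{\alpha_r\alpha_t}$. Given it, $D^t-D^r$ and $D_{\alpha_r\alpha_t}$ have the same conditional mean. Hence, for every coordinate $i$,

$$\mathbb E\,\big|\mathbb E[D^t_i-D^r_i\mid\mathcal F_{\tau_r\wedge\tau_t}]\big|=O(\delta).\tag{6}$$

*The splits occur in order.* Take $r<t$ and $i$ in block $t$. On $\{\tau_t\le\tau_r\}$, we have $\mathbb E[D_i^t\mid\mathcal F_{\tau_r\wedge\tau_t}]=D_i^t$. By (5) and (6),

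$$\mathbb E\big[\mathbb 1\{\tau_t\le\tau_r\}\,|D^t_i|\big]\le\mathbb E|D^r_i|+O(\delta)=O(\delta).$$

The first line of (5) then gives $\Pr(\tau_t\le\tau_r)=O(\delta)$. On $\Gamma$, all the $\tau_t$ lie in $\{1,\dots,h\}$. So the event $\Gamma'=\{\tau_t=t\text{ for all }t\}$ has probability $1-O(h\delta)$.

*Proof of (i).* Put $Z=D^h$ and $S_i=\operatorname{sign}Z_i$, with $\operatorname{sign}0=1$. By (5), $\mathbb E|Z_i-S_i|=O(\delta)$. For $i$ in block $t$, (5) and (6) give

$$\mathbb E\,\big|\mathbb E[S_i\mid\mathcal F_{\tau_t\wedge\tau_h}]\big|\ge\mathbb E\big[\mathbb 1_{\Gamma'}|D^t_i|\big]-O(\delta)\ge1-O(h\delta).$$

Since $|S_i|=1$ and $\tau_t\wedge\tau_h=t$ on $\Gamma'$, the same bound holds with $\mathcal F_t$ as the conditioning $\sigma$-field. Define $\zeta_i=\operatorname{sign}\mathbb E[S_i\mid\mathcal F_t]$. Then $\mathbb E\,\zeta_iS_i\ge1-O(h\delta)$, so

$$\Pr(\zeta_i\ne S_i)=O(h\delta),\qquad\mathbb E|Z_i-\zeta_i|=O(h\delta).\tag{7}$$

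On $\Gamma'$, the strategies $\sigma_\star$ and $\sigma_{\alpha_h}$ split at some $y\in\hat{\mathcal S}_h$, and $Z=\pm(g_{y,0}-g_{y,1})$. A union bound over the $hK$ coordinates proves (i).

*Proof of (ii).* Let $u$ be supported on block $t$. Put $m=\mathbb E(\xi\cdot u-\theta)_+\in[0,2]$ and $Y=(Z\cdot u-\theta)_+$. Lemma 2 gives $\mathbb EY=m+O(\delta)$. Together with (7), this settles $t=1$.

For $t\ge2$, consider

$$w=\big((4-\theta)e_\star+4e_{\alpha_h}+(4+m)e_{\alpha_{t-1}},\ u\big).$$

In the environment, $\xi^t$ is unknown at time $t-1$. Both actions at that time are worth $4+m$, so $f(w)=4+m$.

In the game, let

$$E=\{\mathbb E[Y\mid\mathcal F_{t-1}]<m\},\qquad E'=E\cap\{\tau_{t-1}=t-1<\tau_h\}.$$

Play as $\sigma_{\alpha_{t-1}}$ on $E'$. Elsewhere, play as $\sigma_\star$ if $Z\cdot u>\theta$, and as $\sigma_{\alpha_h}$ if not. This strategy is valid, and $E'$ belongs to both $\mathcal H_{\alpha_{t-1}\alpha_h}$ and $\mathcal F_{\tau_h}$. By (4) and (5), its payoff is

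$$4+\mathbb E\big[\mathbb 1_{E'}(m+D_{\alpha_{t-1}\alpha_h}\cdot u)+(1-\mathbb 1_{E'})Y\big]+O(\delta)=4+m+\mathbb E\big[\mathbb 1_{E'}(m-Y)\big]+O(\delta).$$

By (2), $\mathbb E[\mathbb 1_{E'}(m-Y)]\le O(\delta)$. Since $m-Y\le2$ and $E\setminus E'$ lies outside $\Gamma'$, we get $\mathbb E\big(m-\mathbb E[Y\mid\mathcal F_{t-1}]\big)_+=O(h\delta)$. As $\mathbb EY=m+O(\delta)$, the same bound holds for the absolute value. Finally, (7) lets us replace $Z$ by $\zeta$. ∎

Decode $z^t\in\mathbb F_2^k$ from $\zeta^t$ by $(-1)^{z^t_i}=\zeta^t_0\zeta^t_{ii}$. Let $P_t$ be the conditional distribution of $z^t$ given $\mathcal F_{t-1}$. The last lemma shows that $P_t$ is spread out.

**Lemma 4.** *For every $t$, $\mathbb E\|P_t\|_2\le\kappa$, where $\kappa=O(hk^4\delta)$.*

*Proof.* A product of $r$ signs is a piecewise linear function of their average $v$. It equals a constant plus $r$ terms of the form $c_j(v-\theta_j)_+$, with $|c_j|\le2r$ and $|\theta_j|\le1$. By Lemma 3(ii), any product $\chi$ of $r$ coordinates satisfies

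$$\mathbb E\,\big|\mathbb E[\chi(\zeta^t)\mid\mathcal F_{t-1}]-\mathbb E\chi(\xi^t)\big|=O(r^2h\delta).\tag{8}$$

The event $\zeta^t_0\zeta^t_{ij}\ne(-1)^{z^t_iz^t_j}$ depends on four coordinates and never occurs for a codeword. Expanding its indicator in products and applying (8) shows that it has probability $O(h\delta)$. So $\zeta^t$ is a codeword with probability $1-O(k^2h\delta)$.

Let $Q$ be a polynomial of degree at most two on $\mathbb F_2^k$. On codewords, $(-1)^{Q(z)}$ is, up to sign, a product of at most $k^2$ coordinates. With $\Delta(z)=P_t(z)-2^{-k}$, equation (8) yields

$$\mathbb E\,\Big|\sum_z\Delta(z)(-1)^{Q(z)}\Big|=O(hk^4\delta).\tag{9}$$

For uniformly random $Q$, the signs $(-1)^{Q(z)}$ are four-wise independent, because the dual of the second-order Reed–Muller code has distance 8. For fixed $\Delta$, the sum in (9) then has second moment $\|\Delta\|_2^2$ and fourth moment at most $3\|\Delta\|_2^4$. By Hölder's inequality, its mean absolute value is at least $\|\Delta\|_2/\sqrt3$.

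Averaging (9) over $Q$ gives $\mathbb E\|\Delta\|_2=O(hk^4\delta)$. The uniform distribution has norm $2^{-k/2}\le\epsilon\le\delta$, which completes the proof. ∎

*Proof of Theorem 1.* By conditional Jensen, $\mathbb E\sqrt{P_t(z^t)}\le\mathbb E\|P_t\|_2\le\kappa$. By Markov's inequality, the event

$$\Omega=\{P_t(z^t)\le(4h\kappa)^2\text{ for all }t\}$$

has probability at least $3/4$. Each $z^t$ is $\mathcal F_t$-measurable. Iterated conditioning therefore shows that, for any fixed sequence, the probability that $\Omega$ holds and $(z^1,\dots,z^h)$ equals that sequence is at most $(4h\kappa)^{2h}$.

By Lemma 3(i), this sequence lies in a fixed set of size $2|\hat{\mathcal S}_h|$ with probability at least $3/4$. Hence

$$2|\hat{\mathcal S}_h|\,(4h\kappa)^{2h}\ge\tfrac12,\qquad\text{so}\qquad|\hat{\mathcal S}_h|\ge(8h\kappa)^{-2h}.$$

Finally, $8h\kappa\le(C/\gamma)^h\,\epsilon\log^5(1/\epsilon)$. ∎

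### A.3 The upper bound for decisions

In the tree of Algorithm 1, let a leaf $y$ compute $\tilde q_y=q_0(s_y,\cdot\,;w)$. Let an internal node compute

$$\tilde q_y(a)=\phi(s_y,a)\cdot w+\gamma\sum_{z\text{ under }a}\lambda_z\tilde v_z,\qquad\text{where }\tilde v_z=\max_a\tilde q_z(a).$$

The weights under each action sum to 1, and their absolute values sum to at most $2L+1$.

We use the sub-Gaussian norm $\|X\|_{\rm sg}=\inf\{r>0:\mathbb Ee^{X^2/r^2}\le2\}$. For independent variables, $\|\sum_i(X_i-\mathbb EX_i)\|_{\rm sg}^2\le C\sum_i\|X_i\|_{\rm sg}^2$ (Vershynin, 2018, Section 2.6).

**Lemma 5.** *For a fixed task, the action values and the value at the root of $T(s',t,\ell)$ have errors of sub-Gaussian norm at most $M_t2^{-\ell}$, where $M_t=H(CA)^t$. For every $b\in(0,1]$, the tree has at most $(CA/b^3)^t\,4^{(1+b)\ell}$ nodes.*

*Proof.* We use induction on $t$. Leaves are exact.

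A draw with $j\ge1$ contributes the difference of two estimates of the same value. A draw with $j=0$ contributes one estimate of a value bounded by $H$. In both cases, the contribution has norm at most $3M_{t-1}2^{-j}$ before weighting. The centered weighted sum therefore has squared norm at most

$$CM_{t-1}^2\sum_{j\le\ell}\frac{4^{-j}}{N_{\ell-j}}\le CM_{t-1}^2\,4^{-\ell}.$$

Its mean telescopes to the expected value computed by $T(s'',t-1,\ell)$ at a random successor $s''$. So the bias is at most $CM_{t-1}2^{-\ell}$. Maximizing over actions multiplies the error norm by at most $A$.

The node counts satisfy $n_{t,\ell}\le1+2A\sum_{j\le\ell}N_{\ell-j}\,n_{t-1,j}$. The second claim follows by induction, using $\sum_{i\ge0}(i+1)^24^{-bi}\le C/b^3$. ∎

**Lemma 6.** *In the model returned by Algorithm 1, every node $y$ of height $t$ satisfies*

$$\hat q(y^+,a)-\hat v(y^-)=\Lambda^{-t}\big(\tilde q_y(a)-\gamma^tv_0(s;w)\big)\qquad\text{for all }a\text{ and }w.$$

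*Proof.* The transitions are valid because the absolute weights of a node's children sum to at most $\Lambda$. The identity holds at leaves by construction. At an internal node, all actions of $y^-$ have the same value, and the transitions that are not exchanged cancel. Thus

$$\hat q(y^+,a)-\hat v(y^-)=\Lambda^{-t}\phi(s_y,a)\cdot w+\gamma\sum_{z\text{ under }a}\frac{\lambda_z}{\Lambda}\big(\hat v(z^+)-\hat v(z^-)\big).$$

Apply the induction hypothesis, maximized over actions, and use $\sum_{z\text{ under }a}\lambda_z=1$. ∎

*Proof of Theorem 2.* The root values of $T(s,h,L)$ are $H(2L+1)^h$-Lipschitz in $w$. Take a net of tasks of radius $2^{-L}(2L+1)^{-h}$. The logarithm of its size is at most $Cdh(L+1)$. By Lemma 5 and a union bound, with probability at least $1/2$,

$$\sup_{a,w}|\tilde q(a;w)-q_h(s,a;w)|\le\frac\epsilon2\,X\sqrt{L+1}\,2^{-L},\qquad X=(CA)^hH\sqrt d/\epsilon>1.$$

Choose the least $L$ with $X\sqrt{L+1}\le2^L$. The error is then at most $\epsilon/2$. By Lemma 6, the model ranks the root actions exactly as the tree does, so it is $\epsilon$-decision-preserving.

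Let $b=\beta/3$. Minimality of $L$ gives $4^L\le4X^2L\le4X^2\,4^{bL}/b$. Since $(1+b)/(1-b)\le1+\beta$, it follows that $4^{(1+b)L}\le(4X^2/b)^{1+\beta}$. The model's size is at most $4A$ times the number of nodes, so Lemma 5 gives the stated bound. ∎

*Proof of Corollary 1.* Let $\mathcal T^\pi$ be the Bellman evaluation operator of $\pi$. Then

$$(\mathcal T^\pi v_h)(s)=q_{h+1}(s,\pi(s))\ge q_h(s,\pi(s))\ge v_h(s)-\epsilon.$$

Iterating gives $v^\pi_w\ge v_h-\epsilon H$. ∎

*Proof of Corollary 2.* For small $c_\gamma$ and $\epsilon$, the MDP of Theorem 1 has at most $\epsilon^{-1/4}$ features, and we pad them with zeros. The base of its lower bound is at least $\epsilon^{-1/2}$. Theorem 2 with $\beta=1/9$ gives size at most $18^{Ch}H^3\epsilon^{-5/2}\le\epsilon^{-3}$. ∎

### A.4 The lower bound for decisions

*Proof of Theorem 3.* Let $B_k=6k^{5/2}2^{k/2}$, and take the largest $k\ge1$ with $\gamma/B_k>\epsilon$. If there is none, the claim is trivial. Then $k\le2\log_2(1/\epsilon)$ and $2^k\ge c\gamma^2/(\epsilon^2k^5)$. Put $d=k+1$ and $w_z=(z,1)/\sqrt{k+1}$ for $z\in\{0,1\}^k$.

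Let $g:\{0,1\}^k\to\{\pm1\}$ be arbitrary. By Parseval, its Fourier coefficients have absolute sum at most $2^{k/2}$. For integers $0\le r\le k$,

$$(-1)^r=1-2r_++4\sum_{j=1}^{k-1}(-1)^{j+1}(r-j)_+.$$

Applying this to each Fourier character gives $g(z)=\sum_jc_j(\nu_j\cdot w_z)_+$, with $\|\nu_j\|_2\le1$ and $\sum_j|c_j|\le B_k$.

Build an MDP whose initial actions $\pm$ lead to state $j$ with probability $(\pm c_j)_+/B_k$, and otherwise to a sink. At state $j$, the two actions have features $\nu_j$ and $0$, and both lead to the sink. All other features vanish. For any library and any $h\ge1$,

$$q_h(s,+;w_z)-q_h(s,-;w_z)=\gamma g(z)/B_k.$$

So the decisions of an $\epsilon$-decision-preserving model determine $g$. If size $R$ suffices for every $g$, models of that size realize $2^{2^k}$ decision patterns.

We count these patterns layer by layer, following Bartlett et al. (1998). After unreachable states are removed, there are at most $(2R)^{CR}$ transition graphs. Each has $W\le5dR$ real parameters, and $h\le R$.

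Fix the graph and the greedy choices in all deeper layers on all tasks $w_z$. The action-value differences in the current layer are then at most $R2^k$ polynomials in the parameters, of degree at most $h+1$. Warren's bound implies that $m$ polynomials of degree at most $D$ in $W$ variables have at most $(CDm)^W$ sign patterns in $\{-,0,+\}^m$ (Goldberg and Jerrum, 1995). Multiplying over layers and graphs, and taking logarithms, gives

$$2^k\le ChdR\,(k+\log R).$$

Thus either $R>2^k$ or $R\ge c2^k/(hk^2)$. In both cases, $R\ge c\gamma^2/(h\epsilon^2k^7)$. ∎
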